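# A Short Proof of the Convergence of the Red-TOWER Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short, self-contained proof of the theorem of Amato and Jin that the Red-TOWER wavelet estimator converges at the optimal rate for signals in $H^p$, $p>1/4$, under Gaussian noise. One pointwise inequality shows that, for every nonrandom regularization parameter, the risk of Red-TOWER is at most 280 times the risk of its linear predictor. The rate follows for the a priori parameter and, for large samples, for the minimizer of the expected generalized cross validation (GCV) function. Both results allow correlated noise whose variances in the wavelet domain are of comparable size. For white noise, a nonzero signal, and large samples, we also obtain the rate when the observed GCV function is minimized.**

***Index Terms*—Convergence rate, denoising, generalized cross validation, regularization, shrinkage, TOWER, wavelets.**

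## I. INTRODUCTION

A standard way of recovering a signal from noisy samples is to shrink its empirical wavelet coefficients. The shrinking function may be nonlinear, as in the thresholding rules of Donoho and Johnstone [7], or linear, as in wavelet regularization [4]. The TOWER method of Amato and Angelini [1] combines two steps: a first estimate, called the predictor, is computed and then corrected by a nonlinear rule with two thresholds. When the predictor comes from regularization, the method is called Red-TOWER.

The correction is the limit of an iteration which substitutes the current estimate into the ideal linear shrinking factor. Started from the raw data, such an iteration was solved by Hemmerle [8] for generalized ridge regression. It reappears in the self-Wiener filters of Weiss and Nadler [12] and Weiss [11], who expand the risk at low and high signal-to-noise ratio.

Amato and Jin [3, Th. 2] proved that Red-TOWER attains the rate $N^{-2p/(2p+1)}$ on $H^p$. They treated an a priori regularization parameter for $p>1/4$ and the GCV parameter for $p>1/2$. Theirs is the only proof that we know. It divides the range of each coefficient into four regions and subdivides the indices according to the size of the signal and of the damping. It also requires a counting lemma, a Gaussian tail estimate, and three earlier theorems on regularization and GCV.

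In this paper, we replace that analysis by one elementary inequality, which holds for every realization of the noise. The idea is that a coefficient strongly damped by the predictor can survive the correction only if it is large, and this is paid for by the sixth moment of the noise. The GCV criterion is handled by a direct comparison with the risk, which needs only $p>1/4$. No earlier theorem is used.

The GCV parameter can be understood in two ways. The proof in [3] inserts it into estimates established for nonrandom parameters, which corresponds to minimizing the *expected* GCV function, as in Craven and Wahba [6]. We prove this version for large samples under the noise assumptions of [3]. For white noise, we also treat the minimizer of the *observed* GCV function. For linear estimators, results on that minimizer include asymptotic optimality in probability [2], [10] and oracle inequalities [5].

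Section II fixes the notation, and Section III contains the convergence results. Section IV shows by examples why the GCV statements need large samples and why the observed criterion needs an assumption on the correlations. Section V concludes. The observed criterion is analyzed in the Appendix.

## II. BACKGROUND AND NOTATIONS

We work in the setting of [3]. A function $f\in H^p$ is sampled with noise at $N=2^J$ equispaced points of $[0,1]$. After division by $\sqrt N$ and an orthogonal wavelet transform, the data are

$$Y_k=F_k+\tau_k\xi_k,\qquad \tau_k=\epsilon s_k,\qquad \epsilon=\sigma/\sqrt N,\qquad 0\le k<N. \tag{1}$$

Each $\xi_k$ is standard normal, and $0<b_1\le s_k^2\le b_2$. The $\xi_k$ may be correlated in any way. *White noise* means that they are independent and $s_k=1$.

Put $a_0=1$ and $a_k=2^j$ for $2^j\le k<2^{j+1}$. Thus $a_k\ge (k+1)/2$, and $a_k=N/2$ on the finest scale $k\ge N/2$. As in [3], the smoothness of $f$ enters only through the convention

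$$\sum_k a_k^{2p}F_k^2\le\|f\|_{H^p}^2. \tag{2}$$

Wavelet regularization with parameter $\lambda\in[0,\infty]$ gives the predictor

$$R_k=w_kY_k,\qquad w_k=\frac1{1+\lambda x_k},\qquad x_k=s_k^2a_k^{2p}.$$

We write $u_k=1-w_k$. For $|Y_k|\ge2\tau_k$, let

$$Q_k^\pm=\frac{Y_k}{2}\left(1\pm\sqrt{1-4\tau_k^2/Y_k^2}\right).$$

These numbers have the sign of $Y_k$ and satisfy

$$Q_k^++Q_k^-=Y_k,\qquad Q_k^+Q_k^-=\tau_k^2,\qquad |Q_k^-|\le\tau_k. \tag{3}$$

The Red-TOWER coefficients are

$$T_k=\begin{cases}Q_k^+,&\text{if } |Y_k|\ge2\tau_k\text{ and }|R_k|\ge|Q_k^-|,\\ 0,&\text{otherwise.}\end{cases} \tag{4}$$

Since $T_k$ lies between $0$ and $Y_k$, we have the usual bound for shrinking functions

$$|T_k-F_k|\le\max\{|F_k|,\ \tau_k|\xi_k|\}. \tag{5}$$

Let $f_N$, $r_N^\lambda$, and $t_N^\lambda$ be the functions with wavelet coefficients $F_k$, $R_k$, and $T_k$, respectively. By orthonormality, $\|t_N^\lambda-f_N\|^2=\sum_k(T_k-F_k)^2$, and similarly for the other differences.

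A bar denotes the weighted mean, $\bar u=\sum_ks_k^2u_k/\sum_ks_k^2$. Up to a factor independent of $\lambda$, the GCV function is

$$V_N(\lambda)=\frac{\sum_ku_k^2Y_k^2}{\bar u^{\,2}}=\sum_kz_k^2Y_k^2,\qquad z_k=\frac{u_k}{\bar u}. \tag{6}$$

The $z_k$ extend continuously to $\lambda=0$ and $\lambda=\infty$. Hence both $EV_N$ and $V_N$ attain their minima on $[0,\infty]$.

Throughout, $p>1/4$. The letters $C$ and $c$ denote positive constants depending only on $p$, $b_1$, and $b_2$. We set

$$\lambda_*=\left(\frac{\sigma^2}{N\|f\|_{H^p}^2}\right)^{2p/(2p+1)},\qquad \rho_N=\left(\frac{\sigma^2}{N}\right)^{2p/(2p+1)}\|f\|_{H^p}^{2/(2p+1)},$$

with $\lambda_*=\infty$ if $f=0$.

## III. CONVERGENCE OF THE RED-TOWER METHOD

We begin with the standard calculation for the predictor. For nonrandom $\lambda$, its risk $E\|r_N^\lambda-f_N\|^2$ is

$$E_N(\lambda)=G_N(\lambda)+\epsilon^2H_N(\lambda),\qquad G_N=\sum_ku_k^2F_k^2,\qquad H_N=\sum_ks_k^2w_k^2.$$

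From $u_k^2\le\lambda x_k$, (2), and $a_k\ge(k+1)/2$, we get

$$G_N(\lambda)\le b_2\lambda\|f\|_{H^p}^2,\qquad H_N(\lambda)\le\int_0^\infty\frac{b_2\,dt}{(1+b_1\lambda(t/2)^{2p})^2}=C\lambda^{-1/(2p)}. \tag{7}$$

The integral converges because $p>1/4$. In particular, $E_N(\lambda_*)\le C\rho_N$.

Next, we compare GCV with this risk. Since $\sum_k\tau_k^2(z_k-1)=0$, (6) gives

$$K_N(\lambda):=EV_N(\lambda)-\sum_k\tau_k^2=\sum_kz_k^2F_k^2+\sum_k\tau_k^2(z_k-1)^2. \tag{8}$$

This is the risk of the "nil-trace" estimator $(1-z_k)Y_k$. That view of GCV is due to Li [9], [10].

**Lemma 1:** There is an integer $N_0$, depending only on $p,b_1,b_2$, such that for $N\ge N_0$

$$K_N(\lambda)\ge cE_N(\lambda)\quad\text{for all }\lambda,\qquad K_N(\lambda)\le CE_N(\lambda)\quad\text{for }\lambda\ge N^{-2p}.$$

*Proof:* By continuity, we may assume $0<\lambda<\infty$. Put $\beta=b_1/b_2$.

We have $\bar u(z_k-1)=\bar w-w_k$, and a variance is at most the second moment. Hence $\bar u^2K_N\le E_N$. If $\lambda\ge N^{-2p}$, then $\lambda x_k\ge b_14^{-p}$ on the finest scale, which contains half of the indices. Thus $\bar u\ge c$, and the upper bound follows.

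For the lower bound, the first sum in (8) is at least $G_N$, because $z_k\ge u_k$. To treat the second, note that $a_i\ge a_k$ implies $x_i\ge\beta x_k$, and therefore

$$w_k\ge\beta w_i,\qquad u_i\ge\beta u_k. \tag{9}$$

In particular, $z_i\ge\beta$ on the finest scale. Let $N_0$ be a power of 2 with $(2/N_0)^{2p}\le\beta/2$. Pair each $k<N/N_0$ with $i=k+N/2$. Then $x_k/x_i\le1/2$, so

$$z_i-z_k=z_iw_k(1-x_k/x_i)\ge\beta w_k/2.$$

The pairs are disjoint, and $(z_i-1)^2+(z_k-1)^2\ge(z_i-z_k)^2/2$. Hence

$$\sum_k(z_k-1)^2\ge\frac{\beta^2}8\sum_{k<N/N_0}w_k^2\ge\frac{\beta^4}{8N_0}\sum_kw_k^2.$$

The last step uses (9) to compare each of the $N_0$ consecutive blocks of length $N/N_0$ with the first. Thus the second sum in (8) is at least $c\epsilon^2H_N$. ∎

The entire analysis of the nonlinear step is contained in the following theorem.

**Theorem 1:** For every realization of the noise, every $\lambda\in[0,\infty]$, and every $k$,

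$$(T_k-F_k)^2\le4(1-w_k)^2F_k^2+w_k^2\tau_k^2\,(40+16\xi_k^6). \tag{10}$$

Consequently, for every nonrandom $\lambda$,

$$E\|t_N^\lambda-f_N\|^2\le280\,E_N(\lambda). \tag{11}$$

*Proof:* We drop the index $k$.

Let $w\ge1/2$. If $|Y|\ge2\tau$, then $|R|\ge\tau\ge|Q^-|$, so $|T-Y|=|Q^-|\le\tau$. Otherwise, $|T-Y|=|Y|<2\tau$. In both cases,

$$(T-F)^2\le\tau^2(2+|\xi|)^2\le4w^2\tau^2(8+2\xi^2)\le w^2\tau^2(40+8\xi^6).$$

Let $w<1/2$. If $|T-F|\le|F|$, the first term in (10) suffices. Otherwise $T\ne0$, and (5) gives $|F|<|T-F|\le\tau|\xi|$, whence $|Y|\le2\tau|\xi|$. By (3) and (4),

$$\tau^2=|Q^-||Q^+|\le|R||Y|=wY^2\le4w\tau^2\xi^2.$$

Thus $1\le4w\xi^2$, and $|T-F|\le\tau|\xi|\le4w\tau|\xi|^3$. This proves (10).

Summing over $k$ and using $E\xi_k^6=15$ gives (11). ∎

The triangle inequality, (7), and (11) also give

$$E\|t_N^\lambda-r_N^\lambda\|^2\le562\,E_N(\lambda)\le562\,G_N(\lambda)+\frac{C\sigma^2}{N\lambda^{1/(2p)}}.$$

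This recovers [3, Th. 1], with no need for a remainder of order $\rho_N$.

We can now prove the convergence theorem.

**Theorem 2:** Assume (1) and (2) with $p>1/4$.

i) If $\lambda$ is nonrandom and $\kappa^{-1}\lambda_*\le\lambda\le\kappa\lambda_*$, then for every $N$

$$E\|t_N^\lambda-f_N\|^2\le C_\kappa\rho_N,$$

where $C_\kappa$ depends only on $\kappa,p,b_1,b_2$.

ii) Let $N\ge N_0$ and $N^p\ge\|f\|_{H^p}/\sigma$. If $\lambda_N$ minimizes $EV_N$, then

$$E\|t_N^{\lambda_N}-f_N\|^2\le C\rho_N.$$

iii) Let $N$ be as in ii), and let the noise be white. If $\hat\lambda_N$ is a measurable minimizer of $V_N$, then

$$E\|t_N^{\hat\lambda_N}-f_N\|^2\le C\left(\rho_N+\frac{\sigma^2\log_2N}{N}\right).$$

For $f\ne0$, the right-hand side is at most $2C\rho_N$ as soon as $N\|f\|_{H^p}^2\ge\sigma^2(\log_2N)^{2p+1}$.

*Proof:*

i) Combine (11) and (7).

ii) By (8), $\lambda_N$ minimizes $K_N$. The condition $N^p\ge\|f\|_{H^p}/\sigma$ is equivalent to $\lambda_*\ge N^{-2p}$. Hence Lemma 1 gives

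$$cE_N(\lambda_N)\le K_N(\lambda_N)\le K_N(\lambda_*)\le CE_N(\lambda_*)\le C\rho_N, \tag{12}$$

and (11) completes the proof.

iii) See the Appendix. ∎

For a fixed $f\neq0$, the conditions in ii) and iii) exclude only finitely many $N$. By (2) and (5), the risk never exceeds $\|f\|_{H^p}^2+b_2\sigma^2$. Therefore, in both cases, the risk is at most a constant times $\rho_N$ for *every* $N$, if the constant may also depend on $\|f\|_{H^p}/\sigma$.

Inequality (11) transfers the rate of the predictor to Red-TOWER for any other nonrandom choice of $\lambda$ as well. One example is the minimizer of the expected Mallows criterion with known variance, since that expectation differs from $E_N(\lambda)$ by a constant.

## IV. TWO EXAMPLES

The following examples explain the hypotheses of Theorem 2. They are not used in its proof.

**Example 1:** A condition relating $N$ to $f$ is needed in ii) if $C$ is to be independent of $f$. This condition is implicit in the asymptotic argument of [3].

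Take white noise, fix $N\ge4$, and let $F_{N-1}$ be the only nonzero coefficient. We have $z_{N-1}\ge1$, and all the $z_k$ equal 1 only at $\lambda=\infty$. By (8), $\lambda_N=\infty$. Then every $T_k$ vanishes, and the risk is $F_{N-1}^2$. When $f$ is multiplied by $m\to\infty$, the risk grows like $m^2$, whereas $\rho_N$ grows like $m^{2/(2p+1)}$.

**Example 2:** Part iii) is false under arbitrary correlations, so in that generality the GCV statement must refer to the expected criterion.

Take $p=1$, $s_k=1$, and a nonzero constant $f$, so that $F_k=0$ for $k\ge1$. Let $\xi_k=\zeta$ for $k\ge N/2$ and $\xi_k=\eta$ for $k<N/2$, with $\zeta$ and $\eta$ independent. Consider the event $\{|\zeta|\le1,\ 10\le|\eta|\le11\}$, whose probability is positive and independent of $N$.

At $\lambda=0$, we have $z_k\le2(2a_k/N)^2$. On this event, for large $N$,

$$V_N(0)\le z_0^2Y_0^2+\sigma^2(\eta^2/8+2\zeta^2)\le\sigma^2(\eta^2/8+3)<\sigma^2\eta^2/5.$$

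If $w_k\le1/10$ on the scale $N/4\le k<N/2$, then $z_k\ge9/10$ there, and $V_N(\lambda)>\sigma^2\eta^2/5$. So at $\hat\lambda_N$ we have $w_k>1/10$ on this scale. It follows that $|R_k|>\epsilon\ge|Q_k^-|$ and $|T_k|\ge|Y_k|/2\ge5\epsilon$ for these $N/4$ indices. The loss exceeds $6\sigma^2$ on the event, and the risk does not tend to zero.

## V. CONCLUSIONS

The convergence of Red-TOWER reduces to the pointwise inequality (10), which bounds the risk of each corrected coefficient by a fixed multiple of the risk of its linear predictor. For $p>1/4$, this gives the optimal rate with the a priori parameter and, for large samples, with the expected GCV criterion. For white noise and a nonzero signal, the rate also holds for large samples with the observed criterion. We have not tried to optimize the constants, and we do not address the thresholding predictors left open in [3].

## APPENDIX

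## PROOF OF THEOREM 2 iii)

We use a standard device from least squares. Let $X$ have independent centered entries of variance $v$, and let $P$ be the orthogonal projection onto a fixed subspace of dimension at most $J$. For all vectors $h$ in that subspace simultaneously,

$$|\langle h,X\rangle|\le\|h\|\,\|PX\|,\qquad\text{and}\qquad E\|PX\|^2\le vJ. \tag{13}$$

Let $\mathcal L$ be the space of vectors whose $k$th entry depends only on $a_k$. Its dimension is $J=\log_2N$. Since the noise is white, $(w_k^2)$, $(z_k^2)$, and $(z_k^2-1)$ belong to $\mathcal L$ for every $\lambda$.

Let $A$ be the norm of the projection of $(\xi_k)$ onto $\{(h_kF_k):h\in\mathcal L\}$. Let $B$ and $D$ be the norms of the projections of $(\xi_k^2-1)$ and $(\xi_k^6-15)$ onto $\mathcal L$. None of these depends on $\lambda$, and (13) gives $E(A^2+B^2+D^2)\le CJ$.

Summing (10) and using (13) with $\sum_kw_k^4\le H_N$, we obtain, for all $\lambda$,

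$$\|t_N^\lambda-f_N\|^2\le280E_N(\lambda)+16\epsilon^2\sqrt{H_N(\lambda)}\,D\le281E_N(\lambda)+64\epsilon^2D^2. \tag{14}$$

Next, expanding (6) gives

$$V_N(\lambda)-\epsilon^2\sum_k\xi_k^2-K_N(\lambda)=2\epsilon\sum_kz_k^2F_k\xi_k+\epsilon^2\sum_k(z_k^2-1)(\xi_k^2-1).$$

Half of the $u_k$ equal their maximum, so $0\le z_k\le2$. Hence $z_k^2\le2z_k$ and $|z_k^2-1|\le3|z_k-1|$. By (8) and (13), the right-hand side has absolute value at most

$$\epsilon\sqrt{K_N(\lambda)}\,(4A+3B)\le\tfrac12K_N(\lambda)+\tfrac12\epsilon^2(4A+3B)^2.$$

Applying this at $\hat\lambda_N$ and at $\lambda_*$, and using $V_N(\hat\lambda_N)\le V_N(\lambda_*)$, we find

$$K_N(\hat\lambda_N)\le3K_N(\lambda_*)+2\epsilon^2(4A+3B)^2.$$

As in (12), $K_N(\lambda_*)\le C\rho_N$. Lemma 1 and (14) now give

$$\|t_N^{\hat\lambda_N}-f_N\|^2\le C\rho_N+C\epsilon^2(A^2+B^2+D^2).$$

Taking expectations proves the stated bound. The last assertion follows from $\rho_N=\epsilon^2(N\|f\|_{H^p}^2/\sigma^2)^{1/(2p+1)}$. ∎

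## REFERENCES

[1] U. Amato and C. Angelini, "TOWER: Telescopic optimal wavelet estimator of the risk," 2000, CNR repository, handle 20.500.14243/126026.

[2] U. Amato and D. De Canditiis, "Convergence in probability of the Mallows and GCV wavelet and Fourier regularization methods," *Statist. Probab. Lett.*, 2001.

[3] U. Amato and Q. Jin, "Convergence of the Red-TOWER method for removing noise from data," *IEEE Trans. Signal Process.*, vol. 49, 2001.

[4] U. Amato and D. T. Vuza, "Wavelet approximation of a function from samples affected by noise," *Rev. Roumaine Math. Pures Appl.*, vol. 42, 1997.

[5] Y. Cao and Y. Golubev, "On oracle inequalities related to smoothing splines," *Math. Methods Statist.*, vol. 15, 2006.

[6] P. Craven and G. Wahba, "Smoothing noisy data with spline functions," *Numer. Math.*, vol. 31, pp. 377–403, 1979.

[7] D. L. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," *Biometrika*, vol. 81, pp. 425–455, 1994.

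[8] W. J. Hemmerle, "An explicit solution for generalized ridge regression," *Technometrics*, vol. 17, pp. 309–314, 1975.

[9] K.-C. Li, "From Stein's unbiased risk estimates to the method of generalized cross validation," *Ann. Statist.*, vol. 13, pp. 1352–1377, 1985.

[10] K.-C. Li, "Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing," *Ann. Statist.*, vol. 14, pp. 1101–1112, 1986.

[11] A. Weiss, "GSW: Generalized 'self-Wiener' denoising," arXiv:2603.27763, 2026.

[12] A. Weiss and B. Nadler, "'Self-Wiener' filtering: Data-driven deconvolution of deterministic signals," *IEEE Trans. Signal Process.*, vol. 70, pp. 468–481; arXiv:2007.10164.
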